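# Linear-Time Perfect Sampling for Attractive and Long-Range Gases from Spatial Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anand, Göbel, Pappik and Perkins showed that exponential strong spatial mixing gives a perfect sampler with linear expected running time for hard spheres, and near-linear expected running time for finite-range repulsive potentials. We prove that linear expected time is possible without finite range, without an exponential rate and without repulsiveness. The potential may have any integrable power-law tail, and influences need only be summable. The attraction may be arbitrary if the potential has a hard core. For general stable potentials it must satisfy an explicit bound. In particular, we obtain an unconditional linear-time perfect sampler for the Lennard-Jones gas at activities extending beyond the Procacci–Yuhjtman bound for the cluster expansion.

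## 1 Introduction

A Gibbs point process describes a gas of particles in Euclidean space that interact through a pair potential. In the hard-sphere model the particles only exclude each other. Real molecules also attract each other, with a force that decays as a power of the distance. The standard model for this is the Lennard-Jones potential.

A *perfect sampler* returns a configuration with exactly the Gibbs distribution. The output typically has size proportional to the volume, so linear expected running time is optimal. Anand, Göbel, Pappik and Perkins [1] achieved this for hard spheres under exponential strong spatial mixing. For other repulsive potentials of finite range they achieved it up to polylogarithmic factors. They asked whether the mixing rate can be relaxed, whether the range can be infinite and, as their most ambitious question, whether repulsiveness can be replaced by stability.

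We give one algorithm that addresses these three questions together and removes the logarithmic factors.

### 1.1 Stable potentials, spatial mixing, and perfect sampling

Let $|x|$ denote the maximum norm on $\mathbb R^d$. A pair potential is a symmetric measurable function $\phi:\mathbb R^d\times\mathbb R^d\to\mathbb R\cup\{\infty\}$. For a finite set $\sigma$ put $H(\sigma)=\sum_{\{x,y\}\subseteq\sigma}\phi(x,y)$ and $\phi(\sigma,y)=\sum_{x\in\sigma}\phi(x,y)$.

We call $\phi$ *admissible* if there are $B\ge0$, $A\ge1$ and $\alpha>0$ such that, for all $\sigma,x,y$,
$$H(\sigma)\ge-B|\sigma|,\qquad 1-e^{-|\phi(x,y)|}\le J(x-y):=A(1+|x-y|)^{-d-\alpha}.$$
These are the classical conditions of stability and power-law decay. Let $\phi_+$ and $\phi_-$ be the positive and negative parts of $\phi$, and set
$$f_\pm=1-e^{-\phi_\pm},\qquad C_\pm=\sup_x\int f_\pm(x,y)\,dy .$$

An *activity function* is a bounded measurable $u\ge0$ with bounded support. Write $u^\sigma=\prod_{x\in\sigma}u(x)$ and $\int F(\sigma)\,d\sigma=\sum_{n\ge0}\frac1{n!}\int F(\{x_1,\dots,x_n\})\,dx_1\cdots dx_n$. The partition function and the Gibbs point process are
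$$Z(u)=\int u^\sigma e^{-H(\sigma)}\,d\sigma,\qquad \mu_u(d\sigma)=\frac{u^\sigma e^{-H(\sigma)}}{Z(u)}\,d\sigma .$$
The density of particles at $x$ is $u(x)q_u(x)$, where
$$q_u(x)=\frac{Z(ue^{-\phi(x,\cdot)})}{Z(u)}=\mathbb E_{X\sim\mu_u}e^{-\phi(X,x)}.$$
Fix $\lambda>0$ and let $\mathcal U$ be the class of activity functions bounded by $\lambda$. We want to sample $\mu_{\lambda,\Lambda}:=\mu_{\lambda\mathbf 1_\Lambda}$, where $\Lambda$ is a box with sides of length at least $1$.

**Definition 1.** Let $\mathcal W$ be a class of activity functions.

*Summable spatial mixing* holds on $\mathcal W$ if there is an even integrable $\omega\ge0$ such that, for all $u,v\in\mathcal W$ and all $x$,
$$|q_u(x)-q_v(x)|\le\int\omega(x-y)\,|u(y)-v(y)|\,dy .$$

*Strong spatial mixing with integrable rate* holds on $\mathcal W$ if there is a bounded non-increasing $\omega_0$ with $\int\omega_0(|x|)\,dx<\infty$ such that, for all $u,v\in\mathcal W$ and all bounded measurable $E$,
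$$|\mu_u-\mu_v|_E\le|E|\,\omega_0\big(\operatorname{dist}(E,\operatorname{supp}(u-v))\big).$$
Here $|\cdot|_E$ is the total variation distance between the projections to $E$.

The assumption in [1] is the second condition, with $\mathcal W=\mathcal U$ and $\omega_0(s)=ae^{-bs}$.

We measure time on a real RAM with unit-cost floor, exponential, logarithm, uniform random numbers and evaluation of $\phi$.

**Theorem 2.** *Let $\phi$ be admissible and suppose that*
$$\lambda e^{B+1}C_-<1.\tag{1}$$
*If summable spatial mixing holds on $\mathcal U$, then there is a perfect sampler for $\mu_{\lambda,\Lambda}$ with expected running time $O(|\Lambda|)$.*

Condition (1) holds at every activity when $\phi$ is repulsive, since then $C_-=0$. The mixing hypothesis can be checked in two ways.

**Proposition 3.** *Let $\phi$ be admissible.*

*(a) Under (1), strong spatial mixing with integrable rate on $\mathcal U$ implies summable spatial mixing on $\mathcal U$.*

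*(b) Both (1) and summable spatial mixing on $\mathcal U$ hold if*
$$\lambda<\lambda_*:=\frac{e^{-B-C_-/\Theta}}{\Theta},\qquad\text{where }\Theta=C_-+C_+/e .$$

If $\Theta=0$ we read $\lambda_*$ as $\infty$.

**Corollary 4.** *There is a perfect sampler for $\mu_{\lambda,\Lambda}$ with expected running time $O(|\Lambda|)$ in each of the following cases.*

1. *$\phi$ is admissible and repulsive, and strong spatial mixing with integrable rate holds on $\mathcal U$.*
2. *$\phi$ is repulsive and decays exponentially, and $\lambda$ is below the spectral threshold $\lambda_{\rm spec}$ of [11].*
3. *$\phi$ is any admissible potential and $\lambda<\lambda_*$.*

Cases 1 and 3 follow from Theorem 2 and Proposition 3. Case 1 contains every model and activity for which [1] proves efficiency. Case 2 follows from case 1 and [11, Theorem 1.7], which gives exponential strong spatial mixing on $\mathcal U$ for these potentials when $\lambda<\lambda_{\rm spec}$.

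Case 3 includes the Lennard-Jones potential $\beta(\|x-y\|_2^{-12}-2\|x-y\|_2^{-6})$ in $\mathbb R^3$, for every $\beta>0$. We know of no earlier polynomial-time perfect sampler for this gas at any positive activity. For translation-invariant $\phi$ with $C_+>0$, the value $\lambda_*$ exceeds the Procacci–Yuhjtman bound $e^{-B-1}/(C_++C_-)$ on the radius of convergence of the cluster expansion [22].

### 1.2 Hard spheres with attractive tails

For potentials with a hard core, condition (1) can be dropped. Suppose $\phi(x,y)=\infty$ whenever $|x-y|<r$, for some $r>0$. Call a finite set a *packing* if its points are at mutual distance at least $r$.

Boundary particles can now raise the activity, so the natural class for spatial mixing is
$$\mathcal U^\circ=\{u:\ u\le\lambda e^{-\phi(S,\cdot)}\text{ for some packing }S\}.$$
For repulsive potentials, $\mathcal U^\circ=\mathcal U$.

**Theorem 5.** *Let $\phi$ be admissible with a hard core, and let $\lambda>0$ be arbitrary. If summable spatial mixing holds on $\mathcal U^\circ$, then there is a perfect sampler for $\mu_{\lambda,\Lambda}$ with expected running time $O(|\Lambda|)$. If $\phi$ has finite range, strong spatial mixing with integrable rate on $\mathcal U^\circ$ suffices.*

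One feature of [1] is not retained. Their hard-sphere algorithm is correct even when mixing fails. Ours, like their algorithm for general repulsive potentials, must be given a valid mixing bound, from which it sets a few constants.

### 1.3 Related work and future directions

**Related work.** The sampler of [1] adapts the discrete method of Feng, Guo and Yin [7]. Michelen and Perkins [21] proved strong spatial mixing for finite-range repulsive potentials when $\lambda<e/C_+$. Göbel, Jenssen, Michelen, Pappik, Perkins and Schiller [11] reached $\lambda_{\rm spec}$ for exponentially decaying repulsive potentials. They deduce approximate sampling in that generality, and near-linear perfect sampling through [1] when the range is finite. Other approximate samplers for repulsive gases appear in [10, 19].

The perfect samplers of Kendall and Møller [18] and of Ferrari, Fernández and Garcia [8] allow attraction. They dominate the gas by a Poisson process, which requires local stability, and the Lennard-Jones potential is not locally stable. For finite-range stable potentials, Jenssen, Michelen and Ravichandran [17] approximate the partition function in quasipolynomial time. He [12] extends the Michelen–Perkins analyticity bound to locally stable hard-core gases.

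Our recursion follows the lazy sampling of Anand and Jerrum [2], and its exactness is an instance of Huber's local correctness principle [15]. The closest technique is that of Davies and Tan [5]. For two-spin systems on bounded-degree graphs, they compute a deterministic approximation to a contracting tree recursion and recursively sample a correction. See also [6] for exact local sampling of spin systems. Lemma 7 below likewise corrects an approximation, but it needs neither computable approximations nor Taylor coefficients.

Several other ingredients are borrowed:

- Treating attraction as random bonds goes back to Hill [13] and to Fortuin and Kasteleyn [9].
- Blanca, Cannon and Perkins [4] sample polymers by subcritical growth followed by rejection.
- The Poisson coin for an exponentiated integral is from [3].
- Proposition 3(b) combines the square-root contraction of Michelen and Perkins [20, 21] with a weighted estimate in the style of Jaffard [16].

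**Future directions.** It remains open to remove (1) for stable potentials without a hard core, and to make our algorithm independent of the mixing bound. We have not tried to optimize the constants, which are large.

### 1.4 Outline of the paper

Section 2 explains the idea and Section 3 collects tools. Section 4 states the algorithm, and Sections 5–7 prove Theorem 2. Sections 8 and 9 prove Proposition 3 and Theorem 5. Section 10 proves the Bernoulli factory lemma behind the recursion.

## 2 Intuitive idea behind the algorithm

Without a hard core, a few revealed particles can raise the activity near them by an arbitrarily large factor. A mixing assumption on $\mathcal U$ then says nothing about the conditional gas. To avoid this, we join each pair $x,y$ by a bond with probability $f_-(x,y)$ and always reveal whole connected clusters. The absence of bonds between a cluster and the other particles cancels their attraction exactly. What remains is a Gibbs process with a *smaller* activity function.

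Under (1), the clusters meeting a cube can be sampled with constantly many coins in expectation, each of bias proportional to some $q_u(y)$. To produce such a coin at $x$, we first reveal a thick annulus around $x$, then the region inside it, and then test whether $x$ can be inserted.

This procedure calls for many coins of the same kind, so a direct recursion need not terminate. However, its calls have small total *influence* on its output. Calls made for the annulus matter little, by spatial mixing. Later calls are rare, because the inner region is then almost decoupled from the outside.

We show that a procedure with small total influence can be converted into one that makes at most $1/2$ a call in expectation. The recursion is then subcritical. This argument never multiplies a decay rate by the volume of a ball, which is why summability suffices.

## 3 Preliminaries

The letter $K$ and the $O$-notation denote constants that depend only on the potential, on $\lambda$, on the parameter $c$ fixed in Section 4, and on the mixing bound. They never depend on a region or an activity function.

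Write $\mathcal Jg=g+J*g$. The operator $\mathcal J$ preserves integrability. Since $\max(|y|,|x-y|)\ge|x|/2$, we also have $\mathcal JJ\le KJ$.

### 3.1 Gibbs point processes

For a finite set $\sigma$, define
$$g_\sigma=1-e^{-\phi_+(\sigma,\cdot)},\qquad u_\sigma=u(1-g_\sigma),\qquad J_\sigma=\sum_{z\in\sigma}J(\cdot-z).$$
Then $g_\sigma\le J_\sigma$ and $\int g_\sigma\le C_+|\sigma|$.

By stability, $Z$ can be differentiated term by term, which gives
$$\frac{d}{dt}\log Z(u+th)=\int h(y)\,q_{u+th}(y)\,dy.\tag{2}$$
In particular,
$$\frac{Z(u_\sigma)}{Z(u)}=e^{-I_\sigma(u)},\qquad I_\sigma(u)=\int_0^1\!\!\int u(y)g_\sigma(y)\,q_{u(1-tg_\sigma)}(y)\,dy\,dt.\tag{3}$$
Similarly, the derivative of $q_u(x)$ in direction $h$ is $\partial_hq_u(x)=\int T_u(x,y)h(y)\,dy$, where
$$T_u(x,y)=e^{-\phi(x,y)}\frac{Z(ue^{-\phi(\{x,y\},\cdot)})}{Z(u)}-q_u(x)q_u(y).\tag{4}$$

### 3.2 Bernoulli factories

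We use Huber's linear factory [14]. Given $C>1$, $\varepsilon\in(0,1)$ and independent coins of unknown bias $a$ with $Ca\le1-\varepsilon$, it returns a coin of bias $Ca$. Its expected number of flips and its expected additional work are $O(C/\varepsilon)$.

A *sampler for a sub-probability measure* $\nu$ returns a point of a set $E$ with probability $\nu(E)$, and fails with probability $1-\|\nu\|$.

**Lemma 6.** *If $C\|\nu\|\le1-\varepsilon$, then a sampler for $\nu$ yields a sampler for $C\nu$ that uses $O(C/\varepsilon)$ runs in expectation.*

*Proof.* The success indicator is a coin of bias $\|\nu\|$. Produce a coin of bias $C\|\nu\|$, by the factory if $C>1$ and by thinning otherwise. On tails, fail. On heads, run the sampler afresh until it succeeds. This last stage uses at most $C$ runs in expectation. ∎

Now let $\mathcal I$ be a set of *indices* and let $p:\mathcal I\to[\delta,1/2]$, with $\delta>0$. A *procedure* is a randomized algorithm that receives an index and may make *calls*. A call names an index $j$ and receives a bit.

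An answer is *true* if it is a fresh coin of bias $p(j)$. An *answering rule* is any randomized way of answering that depends only on the past.

Consider a procedure that outputs a bit, and condition on its state at a call. The *influence* $\Delta$ of this call is the probability of output $1$ after answer $1$, minus that after answer $0$, when all later answers are true.

Each index has a *length* $\ell\ge1$. Each step of a procedure has a *cost*, which is at least its running time. The work of answering calls is not included. A procedure is *tame* if, on an index of length $\ell$,
$$\mathbb E[\text{cost}]=O(\ell)\qquad\text{and}\qquad\mathbb E\sum_{\ell'}\big(1+(\ell'-\ell)_+\big)=O(1).$$
The sum runs over the lengths of all indices that the procedure calls or outputs.

**Lemma 7.** *Suppose that a procedure $\mathcal A$ satisfies*

- *(P1) with true answers, $\mathcal A(i)$ outputs a coin of bias $p(i)$.*

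*Suppose also that, uniformly over indices and answering rules,*

- *(P2) every moment of the number $N$ of calls is bounded;*
- *(P3) $\mathbb E\sum_{\text{calls}}|\Delta|\le1/8$;*
- *(P4) $\mathcal A$ is tame.*

*Then there is an algorithm without calls that, on an index $i$ of length $\ell$, outputs a coin of bias $p(i)$ at expected cost $O(\ell)$.*

The proof is in Section 10.

## 4 The algorithm

Assume (1). Fix $c>C_-$ with $\lambda e^{B+1}c<1$. Define $\tau\in(0,1)$ and $M$ by
$$\tau e^{-\tau}=\lambda e^Bc,\qquad M=e^{B+\tau},\qquad\text{so that }\ \tau/c=\lambda M.$$

The symmetric kernel $\kappa=f_-/c$ satisfies $\int\kappa(x,y)\,dy\le C_-/c<1$. We can sample $\kappa(x,\cdot)$ in constant expected time: draw $y$ with density proportional to $J(y-x)$, keep it with probability $f_-(x,y)/J(y-x)$, and apply Lemma 6.

Indices are pairs $(u,x)\in\mathcal U\times\mathbb R^d$, and $p(u,x)=q_u(x)/(2M)$. Corollary 9 will show that $p\in[\delta,1/2]$.

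For a sequence of layers $\Gamma=(\Gamma_0,\dots,\Gamma_m)$, which we identify with its union, set
$$b(\Gamma)=\prod_{k=1}^m\prod_{y\in\Gamma_k}\big(1-e^{-\phi_-(\Gamma_{k-1},y)}\big)e^{-\phi_-(\Gamma_0\cup\dots\cup\Gamma_{k-2},\,y)},\qquad
\bar b(\Gamma)=\prod_{k=1}^m\prod_{y\in\Gamma_k}\sum_{x\in\Gamma_{k-1}}f_-(x,y).$$
Note that $b\le\bar b$.

**Grow$(\sigma)$**

1. Start from $\Gamma_0=\sigma$. Each point $x$ of the current layer makes a Poisson$(\tau)$ number of attempts to sample $\kappa(x,\cdot)$. If any attempt fails, fail. Otherwise the sampled points form the next layer. Stop when there are no new points.
2. Return the resulting $\Gamma$ with probability $e^{-H(\Gamma)-B|\Gamma|}\,b(\Gamma)/\bar b(\Gamma)$. Otherwise fail.

**Ratio$(v,\sigma)$**

1. Draw a Poisson process of points $(y,t)\in\mathbb R^d\times[0,1]$ with intensity $2\lambda MJ_\sigma(y)$.
2. Keep each point with probability $(v(y)/\lambda)\cdot g_\sigma(y)/J_\sigma(y)$.
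3. For each kept point, call $(v(1-tg_\sigma),y)$. Return $1$ if all answers are $0$, and return $0$ otherwise.

**Reveal$(u,Q)$**, for a cube $Q$. Put $v=u\mathbf 1_{Q^c}$. Repeat the following round until all its steps pass, and then return $(\Gamma,v_\Gamma)$.

1. Draw a Poisson process $\sigma$ of intensity $\lambda M$ on $Q$. Pass if Grow$(\sigma)$ returns some $\Gamma$.
2. Pass with probability $(u/\lambda)^\sigma(v/\lambda)^{\Gamma\setminus\sigma}$.
3. Pass if Ratio$(v,\Gamma)$ returns $1$.

The next procedure uses integers $1\le R<R'$, chosen in Lemma 12. Let $Q_1,\dots,Q_s$ be the unit cubes that tile $x+\big([-R',R')^d\setminus[-R,R)^d\big)$, and let $Q_{s+1}=x+[-R,R)^d$.

**Procedure $\mathcal A(u,x)$**

1. Run Grow$(\{x\})$. If it returns $\gamma$, continue with probability $\frac12(u/\lambda)^{\gamma\setminus\{x\}}$. In all other cases output $0$.
2. For $j=1,\dots,s+1$: set $(\Gamma,u)\leftarrow$ Reveal$(u,Q_j)$; then continue with probability $(1-g_\gamma)^\Gamma$, and otherwise output $0$.
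3. Output Ratio$(u,\gamma)$.

**Main algorithm**

1. Set $u=\lambda\mathbf 1_\Lambda$ and $S=\emptyset$.
2. For each cube $Q_{\mathbf a}=\mathbf a+[0,1)^d$ with $\mathbf a\in\mathbb Z^d$ that meets $\Lambda$, set $(\Gamma,u)\leftarrow$ Reveal$(u,Q_{\mathbf a})$ and add $\Gamma$ to $S$. Answer all calls with the algorithm that Lemma 7 builds from $\mathcal A$.
3. Return $S$.

Activity functions are accessed only through coins of bias $u(y)/\lambda$, which we call *activity coins*.

A round of Reveal with $\sigma=\emptyset$ always passes. Hence, under any answering rule, the number of rounds is dominated by a geometric variable with mean $e^{\lambda M|Q|}$.

## 5 Proof of correctness

Grow terminates almost surely because $\tau<1$. Let $P_\sigma$ be the sub-probability law of its output, and write $P_x=P_{\{x\}}$.

**Lemma 8.** *For every $v\in\mathcal U$, finite $\sigma$ and measurable $F\ge0$,*
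$$\int v^\zeta e^{-H(\sigma\cup\zeta)}F(\sigma\cup\zeta)\,d\zeta=M^{|\sigma|}\int P_\sigma(d\Gamma)\,(v/\lambda)^{\Gamma\setminus\sigma}\,Z(v_\Gamma)\;\mathbb E_{\xi\sim\mu_{v_\Gamma}}F(\Gamma\cup\xi).$$

*Proof.* Given $\Gamma_{k-1}$, the next layer has sub-probability density
$$e^{-\tau|\Gamma_{k-1}|}\prod_{y\in\Gamma_k}\Big(\tau\sum_{x\in\Gamma_{k-1}}\kappa(x,y)\Big).$$
Multiply over all layers, including the final empty one. This shows that step 1 of Grow has density $e^{-\tau|\Gamma|}(\lambda M)^{|\Gamma\setminus\sigma|}\bar b(\Gamma)$. After step 2 we get
$$P_\sigma(d\Gamma)=M^{-|\sigma|}\lambda^{|\Gamma\setminus\sigma|}\,b(\Gamma)e^{-H(\Gamma)}\,d\Gamma_1\cdots d\Gamma_m.\tag{5}$$

Now fix $\zeta$. Join each pair $x,y$ in $\sigma\cup\zeta$ independently with probability $f_-(x,y)$. Let $\Gamma_k$ be the points at graph distance $k$ from $\sigma$, and let $\xi$ be the points not connected to $\sigma$.

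A given outcome $(\Gamma,\xi)$ has probability $b(\Gamma)\prod_{y\in\xi}e^{-\phi_-(\Gamma,y)}$, and these probabilities sum to $1$. Multiplying their sum by $e^{-H(\sigma\cup\zeta)}$ cancels the attraction between $\Gamma$ and $\xi$:
$$e^{-H(\sigma\cup\zeta)}=\sum_{(\Gamma,\xi)}b(\Gamma)e^{-H(\Gamma)}\,(1-g_\Gamma)^\xi e^{-H(\xi)}.$$
Integrating over $\zeta$ and summing over its ordered partitions is the same as integrating over each part separately. The integral over $\xi$ gives $Z(v_\Gamma)\,\mathbb EF(\Gamma\cup\xi)$, and (5) finishes the proof. ∎

**Corollary 9.** *For $u\in\mathcal U$,*
$$q_u(x)=M\int P_x(d\Gamma)\,(u/\lambda)^{\Gamma\setminus\{x\}}e^{-I_\Gamma(u)}.\tag{6}$$
*Moreover, $e^{-\lambda MC_+}\le q_u\le M$ and $|T_u|\le M^2$, and the $k$-point densities of $\mu_u$ are at most $(\lambda M)^k$.*

*Proof.* Take $F=1$ in Lemma 8. With $\sigma=\{x\}$ we obtain (6). For general $\sigma$, the inequality $Z(u_\Gamma)\le Z(u)$ gives
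$$e^{-H(\sigma)}Z(ue^{-\phi(\sigma,\cdot)})/Z(u)\le M^{|\sigma|}.$$
This implies all the upper bounds. Finally, $q_u(x)\ge Z(u_{\{x\}})/Z(u)\ge e^{-\lambda MC_+}$ by (3). ∎

We may therefore take $\delta=e^{-\lambda MC_+}/(2M)$. For the cluster $\gamma$ drawn in $\mathcal A$, define
$$V(u)=Z(u_\gamma)/Z(u)=\mathbb E_{X\sim\mu_u}(1-g_\gamma)^X.$$

**Lemma 10.** *Suppose all answers are true.*

1. *Ratio$(v,\sigma)$ returns $1$ with probability $Z(v_\sigma)/Z(v)$.*
2. *If Reveal$(u,Q)$ returns $(\Gamma,u')$ and then $\xi\sim\mu_{u'}$, then $\Gamma\cup\xi\sim\mu_u$.*
3. *At the start of any round in step 2 of $\mathcal A$, with current activity $u$, the conditional probability of output $1$ is $V(u)$. Moreover, (P1) holds.*
4. *The main algorithm returns a sample of $\mu_{\lambda,\Lambda}$.*

*Proof.* (1) The number of answers equal to $1$ is Poisson with mean $I_\sigma(v)$. Apply (3).

(2) A round passes with outcome $(\sigma,\Gamma)$ according to the measure
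$$\frac{e^{-\lambda M|Q|}}{Z(v)}\,(u\mathbf 1_Q)^\sigma M^{|\sigma|}\,d\sigma\;P_\sigma(d\Gamma)\,(v/\lambda)^{\Gamma\setminus\sigma}Z(v_\Gamma).$$
By Lemma 8, the integral of $\mathbb EF(\Gamma\cup\xi)$ against this measure is a fixed multiple of
$$\iint(u\mathbf 1_Q)^\sigma v^\zeta e^{-H(\sigma\cup\zeta)}F(\sigma\cup\zeta)\,d\zeta\,d\sigma=Z(u)\,\mathbb E_{\mu_u}F .$$

(3) Part 2 gives $V(u)=\mathbb E[(1-g_\gamma)^\Gamma V(u')]$. Rounds are independent, so the first claim follows from part 1 by backward induction over the cubes. Averaging over step 1 and using (6) gives (P1).

(4) By part 2 and induction, the union of $S$ with a sample of $\mu_u$ always has law $\mu_{\lambda,\Lambda}$. At the end, $u=0$. ∎

## 6 Spatial mixing and the influence of calls

We first show that clusters inherit the decay of the potential. When Grow fails, we set $\Gamma=\emptyset$.

**Lemma 11.** *Let $g\ge0$ be measurable. If $\Gamma$ is the output of Grow$(\{x\})$, then*
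$$\mathbb E|\Gamma|\le\frac1{1-\tau},\qquad\mathbb E\Big[|\Gamma|\sum_{z\in\Gamma\setminus\{x\}}g(z)\Big]\le K(J*g)(x).$$
*If $\Gamma$ is drawn in step 1 of a round of Reveal$(u,Q)$, then*
$$\mathbb E\Big[|\Gamma|\sum_{z\in\Gamma}g(z)\Big]\le K(1+|Q|)\int_Q\mathcal Jg .$$

*Proof.* Draw the Poisson$(\tau)$ Galton–Watson tree of attempts first, and the positions afterwards. The size $n$ of this tree has mean $1/(1-\tau)$ and an exponential tail. A vertex at depth $j\ge1$ is placed at $z$ with density at most $\kappa^j(x,z)$, where $\kappa^j$ is the $j$-fold composition of $\kappa$.

On a $j$-step path from $x$ to $z$, some step has length at least $|x-z|/j$. Bound the kernel of that step by $j^{d+\alpha}J(x-z)/c$. By symmetry of $\kappa$, the steps on either side of it integrate to at most $1$. Hence
$$\kappa^j(x,z)\le j^{1+d+\alpha}J(x-z)/c.$$
The second bound follows with $K=\mathbb En^{3+d+\alpha}/c$.

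For the third bound, sum over the roots using the Mecke formula. Given one root, the trees of the other roots are independent of its tree and have expected total size $\lambda M|Q|/(1-\tau)$. ∎

**Lemma 12.** *Under summable spatial mixing on $\mathcal U$, there are $R<R'$ for which (P3) holds.*

*Proof.* In this proof, $K$ does not depend on $R$ or $R'$. By (3) and the mixing assumption, for $u,u'\in\mathcal U$,
$$|V(u)-V(u')|\le\int J_\gamma\,\big(M|u-u'|+\lambda\,\omega*|u-u'|\big).\tag{7}$$

*Calls made for the annulus.* Consider a round of Reveal$(u,Q)$, where $Q=Q_j$ and $j\le s$. Let $\Gamma$ be its proposal. By Lemma 10, with true answers afterwards, the output is $1$ with probability $(1-g_\gamma)^\Gamma V(v_\Gamma)$ if the round passes, and with probability $V(u)$ if it does not.

For a call in this round, both probabilities that define $\Delta$ are convex combinations of these two numbers. Therefore
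$$|\Delta|\le\sum_{z\in\Gamma}J_\gamma(z)+|V(u)-V(v_\Gamma)|.$$
Since $|u-v_\Gamma|\le\lambda(\mathbf 1_Q+J_\Gamma)$, inequality (7) gives
$$|\Delta|\le K\sum_{a\in\gamma}\Big(\int_Q\Omega(a-z)\,dz+\sum_{z\in\Gamma}\Omega(a-z)\Big),\qquad\Omega:=\mathcal J(J+J*\omega)\in L^1.\tag{8}$$

Given $\Gamma$, the round makes at most $K|\Gamma|$ calls in expectation. The expected number of rounds for $Q$ is at most $e^{\lambda M}$, and each round draws a fresh proposal. Apply Lemma 11 first to $\Gamma$ and then to $\gamma$. The expected total influence of the calls made for $Q$ is at most $K\int_Q\mathcal J^2\Omega(x-y)\,dy$.

Summing over $j\le s$ gives at most $K\int_{|y|\ge R}\mathcal J^2\Omega$. Choose $R$ so that this is at most $1/16$.

*The remaining calls.* After $Q_s$ has been revealed, the activity vanishes on $x+[-R',R')^d$. From then on, Ratio keeps only points $y$ with $|y-x|\ge R'$.

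By Lemma 11 and the geometric bound on the number of rounds, the expected number of calls made for $Q_{s+1}$ and in step 3 is at most $K_R\int_{|y|\ge R'-R}\mathcal JJ$. Here $K_R$ depends on $R$ but not on $R'$. Choose $R'$ so that this is at most $1/16$, and use $|\Delta|\le1$.

None of these bounds depends on the answering rule. ∎

## 7 Efficiency of the algorithm

From now on $R$ and $R'$ are fixed. Consider one iteration of the main algorithm, and let $x_0\in\mathbb Z^d$ be the corner of its cube. Call the activity $u_0$ at the start of this iteration the *base activity*.

Every activity that arises during the iteration is $u_0$ times a list of factors of the form $\mathbf 1_{Q^c}$ or $1-tg_\sigma$. We store this list. Each factor has size $1$, plus $|\sigma|$ if it involves a set $\sigma$. Define the length of an index $(u,x)$ by
$$\ell=1+(\text{total size of the list})+\log(1+|x-x_0|).$$

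An activity coin for $u$ at $z$ takes $O(\ell)$ operations and one activity coin for $u_0$ at $z$. For now we treat the latter as a single step of cost $1+\log(1+|z-x_0|)$.

**Lemma 13.** *The procedure $\mathcal A$ satisfies (P2) and (P4). Given its initial state, each iteration of the main algorithm has expected cost $O(1)$.*

*Proof.* Each point generated by $\mathcal A$ is obtained from $x$, or from an earlier point, by a displacement. This displacement either has length at most $R'$, or has sub-probability density at most $KJ$.

Let $W$ be the total number of rounds, attempts and generated points, plus the sum of $\log(1+|z|)$ over all displacements $z$. Poisson variables, subcritical tree sizes and these logarithms have moments of all orders.

Hence, conditionally on the past, each round contributes to $W$ a variable with uniformly bounded moments. The same is true of steps 1 and 3. For each cube, the probability that its $j$th round takes place decays geometrically in $j$. By Minkowski's inequality, all moments of $W$ are bounded, uniformly over indices and answering rules.

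Since $N\le W$, (P2) holds. Every called index has length at most $\ell+O(W)$. The cost is $O(W(\ell+W))$, plus a constant in expectation for each attempt in Grow. This proves (P4).

The same argument shows that the Reveal in the main algorithm is tame. By Lemmas 10, 12 and 7, a call of length $\ell$ is answered truly at expected cost $O(\ell)$. The last claim follows. ∎

It remains to implement the base coins. On the unvisited part of $\Lambda$ we have $u_0(z)/\lambda=e^{-\phi_+(S,z)}$, and elsewhere $u_0=0$. Summing over all of $S$ would be too slow.

For each cube $Q_{\mathbf b}$ we store the points of $S\cap Q_{\mathbf b}$ and their number $n_{\mathbf b}$. For each cube $Q_{\mathbf a}$ that meets $\Lambda$ we also store
$$D_{\mathbf a}=\max\Big\{1,\ \max_{\mathbf b}\,n_{\mathbf b}(1+|\mathbf a-\mathbf b|)^{-\alpha/2}\Big\}.$$

**Lemma 14.** *For $z\in Q_{\mathbf a}$, a coin of bias $e^{-\phi_+(S,z)}$ can be drawn in expected time $O(D_{\mathbf a})$.*

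*Proof.* By admissibility, there are $r_0$ and $A'$ such that $\phi_+(y,z)\le A'(1+|\mathbf a-\mathbf b|)^{-d-\alpha}$ whenever $y\in Q_{\mathbf b}$ and $|\mathbf a-\mathbf b|>r_0$. The cubes with $|\mathbf a-\mathbf b|\le r_0$ contain $O(D_{\mathbf a})$ points. We compute their factor directly and toss a coin with that bias.

On each other cube $Q_{\mathbf b}$, place a Poisson number of marks with mean
$$m_{\mathbf b}=A'D_{\mathbf a}(1+|\mathbf a-\mathbf b|)^{-d-\alpha/2}.$$
All marks can be generated in expected time $O(D_{\mathbf a})$, by thinning a Poisson process on $\mathbb R^d$ with power-law intensity and then rounding.

A mark on a non-empty cube picks a uniform point $y\in S\cap Q_{\mathbf b}$. It is a *hit* with probability $n_{\mathbf b}\phi_+(y,z)/m_{\mathbf b}\le1$. The number of hits is Poisson, and its mean is the sum of $\phi_+(y,z)$ over the distant points $y$. The event of no hits therefore supplies the remaining factor. ∎

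**Proof of Theorem 2.** All calls are answered truly, so the output is exact by Lemma 10.

Let $N_{\mathbf b}$ be the final value of $n_{\mathbf b}$. Corollary 9 gives $\mathbb E\binom{N_{\mathbf b}}k\le(\lambda M)^k/k!$, and hence
$$\mathbb Ee^{N_{\mathbf b}}\le e^{(e-1)\lambda M}.\tag{9}$$

Inserting a point into $Q_{\mathbf b}$ changes $D_{\mathbf a}$ only if $|\mathbf a-\mathbf b|\le n_{\mathbf b}^{2/\alpha}$. Maintaining the arrays thus takes time $O\big(|\Lambda|+\sum_{\mathbf b}N_{\mathbf b}^{1+2d/\alpha}\big)$. By (9), this has expectation $O(|\Lambda|)$.

At the start of the iteration with corner $x_0$, put
$$G=\max\Big\{1,\ \max_{\mathbf b}\frac{n_{\mathbf b}}{1+\log(1+|\mathbf b-x_0|)}\Big\}.$$
For $z\in Q_{\mathbf a}$ we have
$$1+\log(1+|\mathbf b-x_0|)\le K\big(1+\log(1+|z-x_0|)\big)(1+|\mathbf a-\mathbf b|)^{\alpha/2}.$$
It follows that $D_{\mathbf a}\le KG\,(1+\log(1+|z-x_0|))$.

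By Lemma 14, a base coin takes expected time at most $KG$ times the cost we assigned to it. By Lemma 13, the iteration then takes expected time $O(G)$, given its initial state.

Since $n_{\mathbf b}\le N_{\mathbf b}$, inequality (9) gives, for $t\ge d+1$,
$$\mathbb P(G>t)\le Ke^{-t}\sum_{\mathbf b\in\mathbb Z^d}(1+|\mathbf b|)^{-t}\le Ke^{-t}.$$
Thus $\mathbb EG=O(1)$. There are $O(|\Lambda|)$ iterations, and the theorem follows. ∎

## 8 Sufficient conditions for summable spatial mixing

Differentiate (6) in a direction $h=v-u$, with $v\in\mathcal U$. Along this segment, the derivative of the integrand is at most $K(|\Gamma|+\|h\|_1)$, so we may differentiate under the integral.

The resulting identity is linear in $h$. It therefore extends to all bounded $h$ of bounded support: if $0\le h\le1$, then $\lambda h$ is the difference of the allowed directions $h(\lambda-u)$ and $-hu$.

Bounding the derivative of $(u/\lambda)^{\Gamma\setminus\{x\}}$ with Lemma 11, we obtain
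$$|\partial_hq_u(x)|\le K(J*|h|)(x)+M\int P_x(d\Gamma)\,(u/\lambda)^{\Gamma\setminus\{x\}}e^{-I_\Gamma(u)}\,|\partial_hI_\Gamma(u)|.\tag{10}$$
Lemma 11 and $\mathcal JJ\le KJ$ also give
$$\int P_x(d\Gamma)\,|\Gamma|\,J_\Gamma(y)\le KJ(x-y).\tag{11}$$

### 8.1 Proof of Proposition 3(a)

Put $\omega_1(x)=\omega_0(|x|/4)/\lambda$, which is integrable.

*Step 1: one-point functions.* Let $u,v\in\mathcal U$, and let $E$ be a small cube disjoint from $\operatorname{supp}(u-v)$. Reset both activities to $\lambda$ on $E$. By Corollary 9, this changes $q_u$ and $q_v$ by $O(|E|)$.

After the reset, the probability that $E$ contains a particle is $\lambda\int_Eq_u+O(|E|^2)$ for the first process, and $\lambda\int_Eq_v+O(|E|^2)$ for the second. Strong spatial mixing and Lebesgue differentiation now give, for almost every $y\notin\operatorname{supp}(u-v)$,
$$|q_u(y)-q_v(y)|\le\lambda^{-1}\omega_0\big(\tfrac12\operatorname{dist}(y,\operatorname{supp}(u-v))\big).\tag{12}$$

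*Step 2: the effect of one cluster.* Fix a bounded region $\Lambda$. Let $\chi$ be the supremum of $\int_\Lambda|T_u(x,y)|\,dy$ over all $x$ and all $u\in\mathcal U$ supported in $\Lambda$. Then $\chi\le M^2|\Lambda|<\infty$.

Fix such a $u$ and a non-empty finite set $\Gamma$. For an integer $j\ge0$, let $v_j$ equal $u_\Gamma$ within distance $j$ of $\Gamma$, and $u$ elsewhere. Given $y$, take $j=\lfloor\operatorname{dist}(y,\Gamma)/2\rfloor$. Then
$$\|v_j-u_\Gamma\|_\infty\le\lambda|\Gamma|A(1+j)^{-d-\alpha}\le K|\Gamma|J_\Gamma(y).$$
Compare $u$ with $v_j$ using (12), and $v_j$ with $u_\Gamma$ using the definition of $\chi$. There are only countably many $j$, so for almost every $y$,
$$|q_u(y)-q_{u_\Gamma}(y)|\le\sum_{z\in\Gamma}\omega_1(y-z)+K\chi|\Gamma|J_\Gamma(y).\tag{13}$$

*Step 3: closing the estimate.* By (2), $\partial_hI_\Gamma(u)=\int h\,\big(q_u-(1-g_\Gamma)q_{u_\Gamma}\big)$. Use (10) with $h=\mathbf 1_E\operatorname{sign}T_u(x,\cdot)$, for an arbitrary bounded set $E$. Then apply (13), (11) and Lemma 11. For every $x$ and almost every $y$, we get
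$$|T_u(x,y)|\le K\mathcal J\omega_1(x-y)+K(1+\chi)J(x-y).\tag{14}$$

Integrate (14) over $|y-x|>\rho$, and use $|T_u|\le M^2$ elsewhere. For every $\rho>0$,
$$\chi\le M^2(2\rho)^d+K+K\chi\int_{|y|>\rho}J.$$
For a large $\rho$ that does not depend on $\Lambda$, the coefficient of $\chi$ on the right is at most $1/2$. Hence $\chi\le K$.

Now (14) bounds $|T_u(x,y)|$ by a single even integrable function of $x-y$, for all $u\in\mathcal U$. Integrating along the segment from $u$ to $v$ proves summable spatial mixing. ∎

### 8.2 Proof of Proposition 3(b)

Choose $c>C_-$ so close to $C_-$ that $\lambda e^B<e^{-c/\Theta_c}/\Theta_c$, where $\Theta_c=c+C_+/e$. Then
$$\lambda e^Bc<(c/\Theta_c)e^{-c/\Theta_c}\le1/e.$$
So (1) holds and $\tau<c/\Theta_c$. Since $\lambda M=\tau/c$, the last inequality is equivalent to
$$\theta^2:=\frac{\lambda MC_+}{e(1-\tau)}<1 .$$

*A weight function.* For $1\le\rho\le\rho'$, set $w(x)=(1+|x|/\rho')^{-d-\alpha}$. In this proof $K$ does not depend on $\rho$ or $\rho'$. We have $J\le Aw$, and
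$$w(x-z)\le(1+\rho/\rho')^{d+\alpha}w(x)\ \ \text{for }|z|\le\rho,\qquad\int_{|z|>\rho}J(z)w(x-z)\,dz\le K\rho^{-\alpha}w(x).\tag{15}$$
To see the second bound, split the integral at $|z|=(\rho'+|x|)/2$. Below this radius, $w(x-z)\le2^{d+\alpha}w(x)$. Above it, $J(z)\le K(\rho')^{-d-\alpha}w(x)$, and $\int w\le K(\rho')^d$.

Fix a bounded region $\Lambda$ and a bounded $h_0\ge0$ with bounded support and $\int h_0>0$. Put $\Psi=w*h_0$, which also satisfies (15). Let
$$\Xi=\sup\frac{|\partial_hq_u(x)|}{\sqrt{q_u(x)}\;\Psi(x)},$$
where $x\in\Lambda$, $|h|\le h_0$, and $u\in\mathcal U$ is supported in $\Lambda$. This is finite by Corollary 9.

*Contraction.* Write $u_t=u(1-tg_\Gamma)$. Differentiating (3) gives
$$|\partial_hI_\Gamma(u)|\le M\int g_\Gamma h_0+\Xi\int_0^1\!\!\int ug_\Gamma\sqrt{q_{u_t}}\;\Psi\,dy\,dt .$$
Substitute this into (10). By (11), the first term contributes at most $K\Psi(x)$. By (11) and (15), the part of the second term with $|y-x|>\rho$ contributes at most $K\rho^{-\alpha}\Xi\Psi(x)$.

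On the remaining part, $\Psi(y)\le(1+\rho/\rho')^{d+\alpha}\Psi(x)$, and Cauchy–Schwarz gives
$$\int_0^1\!\!\int ug_\Gamma\sqrt{q_{u_t}}\le\sqrt{I_\Gamma\,\lambda C_+|\Gamma|}.$$
Apply Cauchy–Schwarz again, together with (6), Lemma 11 and $Ie^{-I}\le1/e$:
$$M\int P_x(d\Gamma)(u/\lambda)^{\Gamma\setminus\{x\}}e^{-I_\Gamma}\sqrt{I_\Gamma\lambda C_+|\Gamma|}\le\sqrt{q_u(x)}\Big(\frac{\lambda MC_+}e\int P_x(d\Gamma)|\Gamma|\Big)^{1/2}\le\theta\sqrt{q_u(x)}.$$

Since $q_u$ is bounded below, we conclude that
$$\Xi\le K+\big(\theta(1+\rho/\rho')^{d+\alpha}+K\rho^{-\alpha}\big)\Xi .$$
Choose $\rho$ and then $\rho'$ so that the bracket is less than $1$. Then $\Xi$ is bounded independently of $\Lambda$ and $h_0$.

Take $h_0=|u-v|$ and integrate from $u$ to $v$. This gives summable spatial mixing with $\omega$ a constant multiple of $w$. ∎

## 9 Hard-core potentials

We now prove Theorem 5. No bonds are needed, because revealing individual particles keeps the activity in $\mathcal U^\circ$.

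*Constants and indices.* Stability gives $\phi_-\le2B$, and hence $\phi_-(x,y)\le KJ(x-y)$. A packing has at most a constant number $n_{\max}$ of points in each unit cube. Choose $\bar\phi(\mathbf a)=K(1+|\mathbf a|)^{-d-\alpha}$ so that $n_{\max}\phi_-(y,z)\le\bar\phi(\mathbf a-\mathbf b)$ for $z\in Q_{\mathbf a}$ and $y\in Q_{\mathbf b}$. Put $L=\sum_{\mathbf a}\bar\phi(\mathbf a)$.

For every packing $\sigma$,
$$\phi_-(\sigma,\cdot)\le L,\qquad|1-e^{-\phi(\sigma,\cdot)}|\le e^LJ_\sigma .\tag{16}$$
In particular, $q_u\le e^L$. In this section set $M=2e^L$ and $\lambda^\circ=\lambda e^{2L}$.

An index is a pair $(u,x)$ such that $u\le\lambda e^{-\phi(S,\cdot)}$ for some packing $S$ at distance at least $r$ from $x$. Again let $p=q/(2M)$. Then $p\le1/2$, and $p$ is bounded below by (3).

*Ratios.* Use Ratio with $\lambda^\circ$ in place of $\lambda$. Write $v[\sigma]=ve^{-\phi(\sigma,\cdot)}$, so that $0\le v[\sigma]-v_\sigma\le v[\sigma]J_\sigma$.

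Suppose $v[\sigma]\in\mathcal U^\circ$ and $v=0$ outside a set $E$. Define **Gain$(v,\sigma,E)$** as follows.

1. Draw a Poisson process on $E\times[0,1]$ with intensity $2\lambda^\circ MJ_\sigma(y)$. Let $m(\sigma,E)$ be its total mass.
2. For each point $(y,t)$, with probability $(v[\sigma]-v_\sigma)(y)/(\lambda^\circ J_\sigma(y))$, call $((1-t)v_\sigma+tv[\sigma],\,y)$. Delete the point if the call is made and answered $1$.
3. Return $1$ exactly when all points have been deleted.

By (2), with true answers Gain returns $1$ with probability $e^{-m(\sigma,E)}Z(v[\sigma])/Z(v_\sigma)$. Let **Test$(v,\sigma,E)$** be the product of independent runs of Ratio and Gain. It has bias
$$e^{-m(\sigma,E)}\,Z(v[\sigma])/Z(v).\tag{17}$$
Note that $m(\sigma,\mathbb R^d)=m_0|\sigma|$, where $m_0=2\lambda^\circ M\|J\|_1$.

*Revealing a cube.* A round of Reveal$(u,Q)$, with $v=u\mathbf 1_{Q^c}$, now has these steps.

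1. Draw a Poisson process $\Gamma$ of intensity $\lambda^\circ e^{B+m_0}$ on $Q$.
2. Pass with probability $(u/\lambda^\circ)^\Gamma e^{-H(\Gamma)-B|\Gamma|}$.
3. Pass if Test$(v,\Gamma,\mathbb R^d)=1$, and then return $(\Gamma,v[\Gamma])$.

By (17), the returned $\Gamma$ has density proportional to $u^\Gamma e^{-H(\Gamma)}Z(v[\Gamma])$. This is the law of $X\cap Q$ under $\mu_u$, and the conditional law of the rest of $X$ is $\mu_{v[\Gamma]}$. So parts 2 and 4 of Lemma 10 hold. As before, an empty proposal always passes.

*The procedure.* Now $\mathcal A(u,x)$ reveals $Q_1,\dots,Q_{s+1}$, obtaining a set $\eta$ of particles and a residual activity $v$. Let $E$ be the complement of $x+[-R',R')^d$, and let $m=m(\{x\},E)$. Take $R'$ large enough that $m\le\log2$.

With probability $e^{m-\phi(\eta,x)}/(2M)\le1$, the procedure outputs Test$(v,\{x\},E)$. Otherwise it outputs $0$.

Test is run only when $\sigma$ extends the current packing, and calls are made only at points of positive activity. So every call names a valid index.

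Recall that $q_u(x)=\mathbb E_{\mu_u}e^{-\phi(X,x)}$. By (17) and backward induction, the probability of output $1$ from the start of a round is $e^{-\phi(\eta,x)}q_u(x)/(2M)$, where $\eta$ and $u$ have their current values. This gives (P1).

By (16) and mixing on $\mathcal U^\circ$, a call in a round with proposal $\Gamma$ on $Q$ has
$$|\Delta|\le\big|q_u(x)-e^{-\phi(\Gamma,x)}q_{v[\Gamma]}(x)\big|\le K\big(J_\Gamma+\omega*(\mathbf 1_Q+J_\Gamma)\big)(x).$$
This is (8) with $\gamma=\{x\}$ and $\Omega=J+\mathcal J\omega$. Poisson proposals satisfy the last bound of Lemma 11, by the Mecke formula. Hence the rest of the proof of Lemma 12 applies and gives (P3).

*Running time.* Lists now also contain the factors $(1-t)e^{-\phi_+(\sigma,\cdot)}+te^{-\phi(\sigma,\cdot)}$, each of which is at most $e^{-\phi(\sigma,\cdot)}$. The sets $\sigma$ in these factors together form a packing, so the product of a list is at most $e^L$.

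A coin of bias $u(z)/\lambda^\circ$ therefore takes $O(\ell)$ operations and one base coin of bias $u_0(z)/(\lambda e^L)$. With this change, the proof of Lemma 13 applies as written.

At an unvisited point $z\in\Lambda\cap Q_{\mathbf a}$, the base coin is the product of the coin from Lemma 14 and a coin of bias $e^{\phi_-(S,z)-L}$. To draw the latter, place a Poisson$(\bar\phi(\mathbf a-\mathbf b))$ number of marks on each cube $Q_{\mathbf b}$. A mark on a non-empty cube picks a uniform $y\in S\cap Q_{\mathbf b}$ and is deleted with probability $n_{\mathbf b}\phi_-(y,z)/\bar\phi(\mathbf a-\mathbf b)$.

The number of surviving marks is Poisson with mean $L-\phi_-(S,z)$, and we return $1$ if there are none. Since $D_{\mathbf a}\le n_{\max}$, base coins take constant expected time. The total expected time is $O(|\Lambda|)$.

*Finite range.* Suppose $\phi(x,y)=0$ for $|x-y|\ge\rho$, and assume strong spatial mixing with integrable rate on $\mathcal U^\circ$.

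Let $u\in\mathcal U^\circ$, $u'\le u$ and $u(y)>0$. Then $u'$ and $u'[\{y\}]$ belong to $\mathcal U^\circ$. For $|x-y|\ge3\rho$, equation (4) reads
$$T_{u'}(x,y)=q_{u'}(y)\big(q_{u'[\{y\}]}(x)-q_{u'}(x)\big).$$
The function $X\mapsto e^{-\phi(X,x)}$ is at most $e^L$ on packings and depends only on the particles within distance $\rho$ of $x$. Hence $|T_{u'}(x,y)|\le K\omega_0(|x-y|/3)$. At smaller distances, $|T_{u'}|\le e^{2L+2B}$.

Integrating from $u$ to $\min(u,v)$, and from $v$ to $\min(u,v)$, gives summable spatial mixing on $\mathcal U^\circ$. This completes the proof of Theorem 5. ∎

## 10 Bernoulli factories

**Proof of Lemma 7.** We build a tame procedure $\mathcal B$ that, with true answers, is exact and makes at most $1/2$ a call in expectation. Until Step 5, every call that is not answered internally receives a true answer.

Let $k$ be a large integer, and put $\varepsilon=2^{-k}$ and $n=\lceil2^{k/4}\rceil$. Let $N_1\ge2$ be a uniform bound on $\mathbb EN$.

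*Step 1: approximations.* Let $\mathcal A_0$ always output $0$. Let $\mathcal A_j$ run $\mathcal A$, answer its first $n$ calls by independent runs of $\mathcal A_{j-1}$, and pass on all later calls. Write $p_j(i)$ for the bias of $\mathcal A_j(i)$.

Let $a_j$ be the supremum over $i$ of the expected number of calls that $\mathcal A_j(i)$ passes on, including those from nested runs. By (P2), for every $s$ there is a $K_s$ with $\mathbb E(N-n)_+\le K_sn^{-s}$. Hence $a_j\le N_1a_{j-1}+K_sn^{-s}$, and so
$$\max_{j\le k}a_j\le N_1^kK_sn^{-s}.$$
Fix $s$ with $2^{s/4}>N_1$. Then this bound tends to $0$ as $k\to\infty$, and we may assume it is at most $1$.

*Step 2: the error.* Run $\mathcal A(i)$ with answers from $\mathcal A_{j-1}$. Let $i_l$ and $\Delta_l$ be the index and the influence of its $l$th call. For bounded $g$, define
$$\mathcal L_jg(i)=\sum_{l=1}^n\mathbb E\big[\mathbf 1_{N\ge l}\,\Delta_l\,g(i_l)\big].$$
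Let $\pi_l$ be the bias of $\mathcal A(i)$ when its first $l$ calls are answered by $\mathcal A_{j-1}$ and all later answers are true. Then $\pi_0=p(i)$ and $\pi_n=p_j(i)$. Conditioning on the state at the $l$th call gives
$$\pi_{l-1}-\pi_l=\mathbb E\big[\mathbf 1_{N\ge l}\,\Delta_l\,(p-p_{j-1})(i_l)\big].$$
Summing over $l$ gives $p-p_j=\mathcal L_j(p-p_{j-1})$. Since $p_0=0$,
$$p-p_k=\mathcal L_k\cdots\mathcal L_1p.\tag{18}$$

*Step 3: sampling the error.* A *trial* for $\mathcal L_j$ at $i$ proceeds as follows.

1. Choose $l\in\{1,\dots,n\}$ uniformly. Run $\mathcal A(i)$ with answers from $\mathcal A_{j-1}$ until its $l$th call. If there is no such call, fail.
2. From that state, run $64n^2$ independent continuations with answer $1$, and as many with answer $0$. Use true answers in all of them afterwards. Let $\hat\Delta$ be the difference of the two average outputs.
3. With probability $|\hat\Delta|$, return $(\operatorname{sign}\hat\Delta,\,i_l)$. Otherwise fail.

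Given the state, $\mathbb E\hat\Delta=\Delta_l$ and $\mathbb E|\hat\Delta|\le|\Delta_l|+1/(8n)$. By (P3), a trial succeeds with probability at most $1/(4n)$. Counting failure as $0$, the expectation of $\operatorname{sign}(\hat\Delta)\,g(i_l)$ is $\mathcal L_jg(i)/n$.

Apply Lemma 6 with $C=2n$. We obtain a sampler for which this expectation is $2\mathcal L_jg(i)$. It uses $O(n)$ trials in expectation, and each trial makes $O(n^2)$ calls in expectation. The implied constants do not depend on $k$.

Starting from $i$, apply these samplers for $j=k,k-1,\dots,1$, each at the index returned by the previous one. Then call the last index. Let $Y\in\{-1,0,1\}$ be the answer times the product of the signs, with $Y=0$ if any sampler fails. By (18),
$$\mathbb EY=2^k(p-p_k)(i).$$
By Wald's identity, producing $Y$ takes $O(kn^3)$ calls in expectation.

*Step 4: removing the error.* With probability $1/(1+2\varepsilon)$, run $\mathcal A_k(i)$. Otherwise produce $Y$ and output a coin of bias $(1+Y)/2$. This mixture has bias
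$$\frac{p_k(i)+\varepsilon+\varepsilon\mathbb EY}{1+2\varepsilon}=\frac{p(i)+\varepsilon}{1+2\varepsilon}.$$
Its expected number of calls is at most $a_k+O(2^{-k}kn^3)$, which tends to $0$ as $k\to\infty$.

A linear factory with $C=(1+2\varepsilon)/(1+\varepsilon)$ turns the mixture into a coin of bias $(p(i)+\varepsilon)/(1+\varepsilon)\le3/4$. Its complement has bias $(1-p(i))/(1+\varepsilon)$. A second factory, with $C=1+\varepsilon$, gives bias $1-p(i)\le1-\delta$. Complementing once more defines $\mathcal B(i)$.

The two factories use $O(1/\delta)$ mixture coins in expectation, uniformly in $k$. We can therefore fix $k$ so that $\mathcal B$ makes at most $1/2$ a call in expectation.

It remains to check that $\mathcal B$ is tame. Feeding the indices produced by one tame procedure into another preserves tameness, because $(\ell''-\ell)_+\le(\ell''-\ell')_++(\ell'-\ell)_+$. By Wald's identity, so does independent repetition up to a stopping time of bounded mean.

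In a trial, each continuation together with its initial segment is a run of $\mathcal A$ under some answering rule, so (P4) applies to it. For fixed $k$, the procedure $\mathcal B$ is built from such runs by finitely many of the two operations above. Hence it is tame.

*Step 5: recursion.* The final algorithm runs $\mathcal B$ and answers every call by an independent copy of itself.

For the analysis, stop the recursion at depth $h$ and give true answers there. By induction upward from depth $h$, every answer in this truncated algorithm is true. So its output has bias $p(i)$, and it makes at most $2^{-j}$ calls of depth $j$ in expectation.

The full algorithm agrees with the truncated one unless depth $h$ is reached, which has probability at most $2^{-h}$. Letting $h\to\infty$ shows that it terminates almost surely and is exact.

Let $s_j$ be the expected total length of the indices at depth $j$, so that $s_0=\ell$. Tameness and the bound on the number of calls give
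$$s_{j+1}\le s_j/2+O(2^{-j}).$$
The expected total cost is therefore $O\big(\sum_js_j\big)=O(\ell)$. ∎
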